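\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Nocc}{N_{\mathrm{occ}}}
\newcommand{\Nocck}{N_{\mathrm{occ},\bm k}}
\newcommand{\Nb}{N_{\mathrm{b}}}
\newcommand{\Ng}{N_{\mathrm{g}}}
\newcommand{\Nmp}{N_{\mathrm{MP}}}
\newcommand{\taucg}{\tau^{\mathrm{CG}}}
\newcommand{\E}{\bm{\mathcal E}}
\newcommand{\Et}[1]{\widetilde{\bm{\mathcal E}}^{(#1)}}
\newcommand{\rt}{\widetilde{\bm r}}

\title{A short proof of the accuracy guarantee for inexact GMRES\\
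in plane-wave linear response calculations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Herbst and Sun on
inexact GMRES for the discretised Dyson equation of density functional
perturbation theory. The theorem prescribes tolerances for the inner
Sternheimer equations under which, in exact arithmetic, an estimated residual
of at most $\tau/3$ implies a true residual of at most $\tau$. We keep its
constants and its hypotheses: in particular the tolerances involve the
positive gap above the occupied states and the smallest singular value of the
final Hessenberg matrix. The outer GMRES coefficients and the inner
Sternheimer errors are bounded by one and the same consequence of Pythagoras'
theorem, and a single use of the Cauchy--Schwarz inequality finishes the
proof. No pseudoinverse, no norm inequality for Hadamard products and no
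result from inexact Krylov theory is invoked. In the same setting the argument
yields a residual bound with a root mean square over the orbitals in place of
a maximum.
\end{abstract}

\noindent\textbf{Key words.}
Density-functional perturbation theory, Dyson equation, Sternheimer equation,
Inexact GMRES, Least squares

\smallskip
\noindent\textbf{MSC codes.} 65F10, 65Z05, 81Q15

\section{Introduction}

Many measurable properties of a material, among them its polarisability and
its phonon spectrum, describe how the electronic ground state reacts to a
small perturbation. In Kohn--Sham theory such properties are computed by
density functional perturbation theory; see~\cite{baroni} for a review
and~\cite{cances} for a numerical study that includes metals. The central task
is to find the density variation $\delta\rho$ caused by a potential
$\delta V_0$, which solves the Dyson equation
\begin{equation}\label{eq:dyson}
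  \mathcal E\,\delta\rho=\chi_0\,\delta V_0,\qquad \mathcal E=1-\chi_0K .
\end{equation}
Here $\chi_0$ is the independent-particle susceptibility and $K$ is the
Hartree-exchange-correlation kernel. In a plane-wave basis every product with
$\mathcal E$ hides one linear system per occupied orbital, a Sternheimer
equation~(SE), and these systems are solved only approximately. An outer
GMRES iteration~\cite{saad} therefore monitors an estimated residual, which
can be much smaller than the true one.

Krylov methods with inexact products were studied by Bouras and
Frayss\'e~\cite{bouras}, Simoncini and Szyld~\cite{simoncini}, and van den
Eshof and Sleijpen~\cite{eshof}. Herbst and Sun~\cite[Theorem~3.7]{herbst}
brought this theory to~\eqref{eq:dyson} and found explicit SE tolerances that
guarantee a prescribed true residual. Their proof, the only one we know, has
two separate halves. The outer half bounds the GMRES coefficients through the
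pseudoinverse of the Hessenberg matrix and deduces an abstract tolerance
theorem. The inner half bounds the error of each product through the
pseudoinverses of the Sternheimer operators and a norm inequality for Hadamard
products~\cite[Theorem~5.5.3]{horn}.

Our contribution is a direct proof of the same statement
(Theorem~\ref{thm:main}), in the same exact-arithmetic setting and with the
same constants. It rests on the observation that the two halves are instances
of one estimate. The $i$-th GMRES coefficient is an entry of the \emph{error}
that iterate $i-1$ makes in the final least squares problem. The difference
between the true and the estimated residual is thus a sum of products of an
outer error and an inner error, and each of these errors is at most a residual
divided by a stability constant (Lemma~\ref{lem:error}). We add up these
products for each orbital and pass from the orbitals to the density only once,
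by the scalar Cauchy--Schwarz inequality.

The individual ingredients are not new. Lemma~\ref{lem:error} is a textbook
fact. The coefficient bound it gives is due to Simoncini and
Szyld~\cite[Lemma~5.1]{simoncini}. The shortest earlier proofs of that bound
known to us, by Gratton, Simon, Titley-Peloquin and
Toint~\cite[Appendix~A.2]{gratton} and in~\cite[Appendix~A]{herbst}, pad an
earlier iterate with zeros, and we borrow this device. K\"urschner and
Freitag~\cite[Theorem~2 and Corollary~3]{kuerschner} read entries of a
projected solution as errors of a padded iterate for Lyapunov equations.
Applying Cauchy--Schwarz over the orbitals at each point in space is familiar
from the Hoffmann-Ostenhof inequality~\cite{hoffmann}. What we add is the
common treatment of the two levels and the shorter argument that results.

Section~\ref{sec:framework} fixes the discrete setting.
Section~\ref{sec:analysis} contains the proof, its extension to
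preconditioners of norm at most one, and a comparison with the original
argument. Appendix~\ref{app:crystals} covers Brillouin zone sampling.

\section{Mathematical framework}\label{sec:framework}

We work in the setting of~\cite{herbst}. Arithmetic is exact, $\|\cdot\|$ is
the Euclidean norm or the matrix norm it induces, and $\Real$, complex
conjugation ${}^*$ and the product $\odot$ act entry by entry.

\subsection{Plane-wave discretisation}

Let $\Omega$ be the simulation cell. Orbitals are vectors of $\Nb$ Fourier
coefficients, whereas densities and potentials are vectors of $\Ng$ values on
a real-space grid. The two representations are linked by
\[
  \bm F=w\,\bm Z^{\top}\bm W,\qquad
  \bm F^{-1}:=w^{-1}\bm W^{-1}\bm Z,\qquad
  w=\sqrt{|\Omega|/\Ng},
\]
where $\bm W$ is the unitary discrete Fourier matrix and $\bm Z$ pads with
zeros. In particular
\begin{equation}\label{eq:parseval}
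  \|\bm F^{-1}\bm u\|=w^{-1}\|\bm u\|\qquad\text{for all }\bm u\in\C^{\Nb}.
\end{equation}

The Hamiltonian $\bm{\mathcal H}\in\C^{\Nb\times\Nb}$ is Hermitian, with
eigenvalues $\epsilon_1\le\dots\le\epsilon_{\Nb}$ and orthonormal eigenvectors
$\bm\phi_n$. The first $\Nocc<\Nb$ of these are occupied, with occupations
$f_n>0$, and form the columns of $\bm\Phi$. From now on $n$ runs over
$1,\dots,\Nocc$. As in~\cite{herbst} the gaps
\[
  g_n:=\epsilon_{\Nocc+1}-\epsilon_n
\]
are positive. This is automatic when the occupied states are selected by a
threshold on a decreasing function of the eigenvalue. We write
$\bm\psi_n=\bm F^{-1}\bm\phi_n$ for the orbitals on the grid and
\begin{equation}\label{eq:M}
  M:=\|\bm F^{-1}\bm\Phi\|_{2,\infty}
   =\max_{1\le j\le\Ng}\Big(\sum_n|[\bm\psi_n]_j|^2\Big)^{1/2}>0 .
\end{equation}

\subsection{Discretised Dyson equation}

Let $\bm Q=\bm I-\bm\Phi\bm\Phi^{\mathsf H}$ and
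$\bm A_n=\bm Q(\bm{\mathcal H}-\epsilon_n\bm I)\bm Q$. On $\range(\bm Q)$ the
operator $\bm A_n$ is Hermitian with eigenvalues
$\epsilon_l-\epsilon_n\ge g_n$ for $l>\Nocc$. Hence it is invertible there and
\begin{equation}\label{eq:gap}
  \|\bm A_n\bm u\|\ge g_n\|\bm u\|\qquad\text{for all }\bm u\in\range(\bm Q).
\end{equation}
Let $\bm K\in\R^{\Ng\times\Ng}$ be the discretised kernel. For
$\bm v\in\R^{\Ng}$ with $\bm K\bm v\ne\bm0$, let
$\bm u_n(\bm v)\in\range(\bm Q)$ solve the SE
\begin{equation}\label{eq:SE}
  \bm A_n\bm u_n(\bm v)=\bm b_n(\bm v)
  :=-\bm Q\bm F\big((\bm K\bm v)\odot\bm\psi_n\big)/\|\bm K\bm v\| .
\end{equation}
The discrete form of~\eqref{eq:dyson} is $\E\bm x=\bm b$ with
$\bm b\in\R^{\Ng}$, where the real matrix $\E$ acts by
\begin{equation}\label{eq:E}
  \E\bm v=\E^{P}\bm v-2\|\bm K\bm v\|\sum_n f_n
  \Real\big(\bm\psi_n^*\odot\bm F^{-1}\bm u_n(\bm v)\big).
\end{equation}
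The real matrix $\E^P$ collects the identity, the response within the occupied
space and the change of the occupations. These terms are evaluated exactly, so
their form will not matter. If $\bm K\bm v=\bm0$, the second term
in~\eqref{eq:E} is zero and no SE is solved.

\subsection{Inexact GMRES}

Let $\bm v_0:=\bm x_0\in\R^{\Ng}$ be the initial guess. For $i=0,\dots,m$ the
inexact product $\Et{i}\bm v_i$ is given by~\eqref{eq:E} with
$\bm u_n(\bm v_i)$ replaced by a vector satisfying
\begin{equation}\label{eq:inner}
  \widetilde{\bm u}_{i,n}\in\range(\bm Q),\qquad
  \|\bm b_n(\bm v_i)-\bm A_n\widetilde{\bm u}_{i,n}\|\le\taucg_{i,n}.
\end{equation}
Conjugate gradients started in $\range(\bm Q)$ remain in that space and
deliver such a vector. Nothing else about the inner solver is used.

From these products the Arnoldi process builds an orthonormal basis
$\bm V_{m+1}=[\bm v_1,\dots,\bm v_{m+1}]$ and an upper Hessenberg matrix
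$\bm H_m\in\R^{(m+1)\times m}$ with
\begin{equation}\label{eq:arnoldi}
  \bm b-\Et{0}\bm v_0=\beta\bm v_1,\qquad
  \big[\Et{1}\bm v_1,\dots,\Et{m}\bm v_m\big]=\bm V_{m+1}\bm H_m .
\end{equation}
If it breaks down at step $m$ we put $\bm v_{m+1}=\bm0$, so that
$\|\bm V_{m+1}\|\le1$ in all cases. Let $\bm H_i$ be the leading
$(i+1)\times i$ block of $\bm H_m$ and let $\bm y_i\in\R^i$ minimise
$\|\beta\bm e_1-\bm H_i\bm y\|$. The \emph{estimated residuals} are
$\rt_0=\beta$ and $\rt_i=\beta\bm e_1-\bm H_i\bm y_i$. They are nonzero for
$i<m$, since otherwise the method would have stopped. The returned vector and
its \emph{true residual} are
\[
  \bm x_m=\bm x_0+\bm V_m\bm y_m,\qquad \bm r_m=\bm b-\E\bm x_m .
\]
Finally $\sigma_m(\bm H_m)$ denotes the smallest singular value of $\bm H_m$,
that is, the minimum of $\|\bm H_m\bm y\|$ over unit vectors $\bm y$.

\section{A direct analysis of inexact GMRES for the Dyson equation}
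\label{sec:analysis}

\subsection{Why one estimate serves both levels}

An inner iterate $\widetilde{\bm u}_{i,n}$ is a trial vector for the
SE~\eqref{eq:SE}. An outer iterate $\bm y_{i-1}$, padded with zeros, is a
trial vector for the least squares problem of step $m$. In both cases we know
the residual of the trial vector and want its distance to the solution.

\begin{lemma}\label{lem:error}
Let $A$ be a linear map between finite-dimensional inner product spaces, and
let $\gamma\ge0$ satisfy $\|Au\|\ge\gamma\|u\|$ for all $u$. If $u_\star$
minimises $\|a-Au\|$, then
\[
  \gamma\,\|u_\star-u\|\le\|a-Au\|\qquad\text{for all }u .
\]
\end{lemma}

\begin{proof}
The minimal residual $a-Au_\star$ is orthogonal to $\range(A)$. Therefore
\[
  \|a-Au\|^2=\|a-Au_\star\|^2+\|A(u_\star-u)\|^2
  \ge\gamma^2\|u_\star-u\|^2 .\qedhere
\]
\end{proof}

\subsection{Accuracy of the returned solution}

This lemma is all the preparation that the theorem needs.

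\begin{theorem}[{Herbst and Sun~\cite[Theorem~3.7]{herbst}}]\label{thm:main}
In the setting of Section~\ref{sec:framework} define, for $i=0,\dots,m$,
\begin{equation}\label{eq:C}
  C_{i,n}=\frac{\sqrt{|\Omega|}\,(\epsilon_{\Nocc+1}-\epsilon_n)}
  {2f_n\|\bm K\bm v_i\|\,\|\bm F^{-1}\bm\Phi\|_{2,\infty}\sqrt{\Ng\Nocc}} .
\end{equation}
Let $\tau>0$ and suppose that for all $n$ and $i=1,\dots,m$
\begin{equation}\label{eq:tol}
  \taucg_{0,n}\le C_{0,n}\,\frac{\tau}{3},\qquad
  \taucg_{i,n}\le C_{i,n}\,\frac{\sigma_m(\bm H_m)}{3m}\,
  \frac{\tau}{\|\rt_{i-1}\|}.
\end{equation}
If $\|\rt_m\|\le\tau/3$, then $\|\bm r_m\|\le\tau$.
\end{theorem}

When $\bm K\bm v_i=\bm0$, as for a zero initial guess, the $i$-th product is
exact and~\eqref{eq:tol} imposes no condition on it. Such indices are omitted
from the sums defining $\theta_n$ and $\bm\zeta_n$ below.

\begin{proof}
Put $c_0=1$ and $c_i=[\bm y_m]_i$, so that $\bm x_m=\sum_{i=0}^mc_i\bm v_i$,
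and let $\bm z_{i,n}=\bm u_n(\bm v_i)-\widetilde{\bm u}_{i,n}$.

\smallskip\noindent\emph{Step 1: inner and outer errors.}
We use Lemma~\ref{lem:error} twice. First take $A=\bm A_n$ on $\range(\bm Q)$,
$a=\bm b_n(\bm v_i)$ and $u=\widetilde{\bm u}_{i,n}$, and recall
\eqref{eq:gap} and~\eqref{eq:inner}. Then, for $i\ge1$, take $A=\bm H_m$,
$a=\beta\bm e_1$ and $u=(\bm y_{i-1},\bm0)\in\R^m$, with $u=\bm0$ if $i=1$.
This vector has residual $(\rt_{i-1},\bm0)$ because $\bm H_m$ is Hessenberg,
and the $i$-th entry of $\bm y_m-u$ is $c_i$. We obtain
\begin{equation}\label{eq:two}
  g_n\|\bm z_{i,n}\|\le\taucg_{i,n},\qquad
  \sigma_m(\bm H_m)\,|c_i|\le\|\rt_{i-1}\| .
\end{equation}
The second inequality and~\eqref{eq:tol} give
\begin{equation}\label{eq:theta}
  \theta_n:=\sum_{i=0}^m|c_i|\,\frac{\taucg_{i,n}}{C_{i,n}}
  \le\frac\tau3+m\cdot\frac{\tau}{3m}=\frac{2\tau}3 .
\end{equation}

\smallskip\noindent\emph{Step 2: superposition.}
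We have $\bm r_m=\bm b-\sum_{i=0}^mc_i\E\bm v_i$ by linearity and
$\bm V_{m+1}\rt_m=\bm b-\sum_{i=0}^mc_i\Et{i}\bm v_i$ by~\eqref{eq:arnoldi}.
On subtracting, the terms with $\E^P$ in~\eqref{eq:E} cancel. As the $c_i$ are
real,
\begin{equation}\label{eq:super}
  \bm d:=\bm r_m-\bm V_{m+1}\rt_m
  =\sum_n\Real(\bm\psi_n^*\odot\bm\zeta_n),\qquad
  \bm\zeta_n:=2f_n\sum_{i=0}^mc_i\|\bm K\bm v_i\|\,\bm F^{-1}\bm z_{i,n}.
\end{equation}
By \eqref{eq:parseval}, the first inequality in~\eqref{eq:two} and the
definition~\eqref{eq:C},
\[
  \|\bm\zeta_n\|
  \le\sum_{i=0}^m|c_i|\,\frac{2f_n\|\bm K\bm v_i\|}{w\,g_n}\,\taucg_{i,n}
  =\frac{\theta_n}{M\sqrt{\Nocc}} .
\]

\smallskip\noindent\emph{Step 3: from orbitals to the density.}
At each grid point $j$, Cauchy--Schwarz and~\eqref{eq:M} give
$[\bm d]_j^2\le M^2\sum_n|[\bm\zeta_n]_j|^2$. Summing over $j$,
\begin{equation}\label{eq:rms}
  \|\bm d\|^2\le M^2\sum_n\|\bm\zeta_n\|^2\le\frac1{\Nocc}\sum_n\theta_n^2 .
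\end{equation}
Hence $\|\bm d\|\le2\tau/3$ by~\eqref{eq:theta}, and
$\|\bm r_m\|\le\|\rt_m\|+\|\bm d\|\le\tau$.
\end{proof}

\begin{remark}[Averaging over orbitals]\label{rem:rms}
The hypothesis~\eqref{eq:tol} entered only in bounding $\theta_n$. For
arbitrary tolerances we have therefore proved the computable estimate
\[
  \|\bm r_m\|\le\|\rt_m\|+\Big(\frac1{\Nocc}\sum_n\theta_n^2\Big)^{1/2}.
\]
Lemmas~3.1 and~3.5 of~\cite{herbst} give the same estimate with
$\sum_i|c_i|\max_n(\taucg_{i,n}/C_{i,n})$ as the last term. That sum dominates
every $\theta_n$, so our last term is never larger. It is smaller by the
factor $\sqrt{\Nocc}$ when only one orbital has nonzero tolerances.
\end{remark}

\begin{remark}[Estimated singular values]
Algorithm~3.1 of~\cite{herbst} replaces $\sigma_m(\bm H_m)$ in~\eqref{eq:tol}
by a guess $s$. It accepts the iterate of step $k\le m$ only if
$\|\rt_k\|\le\tau/3$ and $s\le\sigma_k(\bm H_k)$. Then
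$s/(3m)\le\sigma_k(\bm H_k)/(3k)$, so Theorem~\ref{thm:main} applies to the
last restart cycle with $k$ in place of $m$. This presupposes the full
prefactor~\eqref{eq:C}. We make no claim about the practical strategies
of~\cite{herbst}, which approximate it.
\end{remark}

\subsection{Left preconditioning}

The proof carries over to preconditioners that do not increase norms. The
Kerker preconditioner~\cite{kerker} in the form used in~\cite{herbst} is a
Fourier multiplier with symbol in $(0,1]$ and so has this property.

\begin{corollary}\label{cor:prec}
Let $\bm T\in\R^{\Ng\times\Ng}$ satisfy $\|\bm T\|\le1$, and run inexact GMRES
on $\bm T\E\bm x=\bm T\bm b$ with the products $\bm T\Et{i}\bm v_i$. If the
quantities of this run satisfy~\eqref{eq:tol} and $\|\rt_m\|\le\tau/3$, then
the preconditioned residual satisfies $\|\bm T(\bm b-\E\bm x_m)\|\le\tau$.
\end{corollary}

\begin{proof}
Identity~\eqref{eq:super} becomes
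$\bm T\bm r_m-\bm V_{m+1}\rt_m=\bm T\sum_n\Real(\bm\psi_n^*\odot\bm\zeta_n)$.
The sum has norm at most $2\tau/3$ exactly as before, and $\|\bm T\|\le1$.
\end{proof}

\subsection{Comparison with the original argument}

Table~\ref{tab:compare} lists what has been replaced. Both proofs draw on the
same four facts: linearity, least squares optimality, the spectral gap and the
row norms of $\bm F^{-1}\bm\Phi$. The saving lies in using them directly. The
two pseudoinverse computations become the single Lemma~\ref{lem:error}. The
Hadamard product inequality, itself a consequence of Cauchy--Schwarz, bounds a
spectral norm over all test vectors, while the density error involves only the
plain sum over orbitals treated in Step~3. Lastly, summing over the iterations
before forming the density removes the need for an error bound on each
product, and with it the abstract tolerance theorem.

\begin{table}[ht]
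\centering\small
\begin{tabular}{@{}p{0.21\textwidth}p{0.46\textwidth}p{0.25\textwidth}@{}}
\toprule
Task & Proof in~\cite{herbst} & Present proof\\
\midrule
GMRES coefficients
 & Lemma 3.2: pseudoinverse of $\bm H_m$
 & Lemma~\ref{lem:error}\\[0.3em]
Sternheimer errors
 & Lemma 3.5: pseudoinverse of $\bm A_n$
 & the same lemma\\[0.3em]
Orbitals to density
 & Lemma 3.5: Hadamard product theorem~\cite{horn} and two mixed matrix norms
 & scalar Cauchy--Schwarz\\[0.3em]
Assembly
 & Lemma 3.1 and Theorem 3.3: residual bound and abstract tolerance theorem
 & identity~\eqref{eq:super}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\section{Conclusions}

We have derived the accuracy guarantee of Herbst and Sun, with unchanged
hypotheses and constants, from Pythagoras' theorem and the Cauchy--Schwarz
inequality. The proof also explains the form of the
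tolerances~\eqref{eq:tol}: they limit the product of the inner error bound
$\taucg_{i,n}/g_n$ and the outer error bound
$\|\rt_{i-1}\|/\sigma_m(\bm H_m)$. Like the original, our analysis assumes
exact arithmetic and does not say how many iterations are needed to reach
$\|\rt_m\|\le\tau/3$. Remark~\ref{rem:rms} allows accuracy to be traded
between orbitals, so that expensive SEs could be solved more loosely than
cheap ones. Whether this saves time in practice remains to be tested.

\appendix
\section{Extension to Brillouin zone sampling}\label{app:crystals}

For perfect crystals the sum in~\eqref{eq:E} is replaced in~\cite{herbst} by
\[
  \sum_{\bm k=1}^{\Nmp}w_{\bm k}\sum_{n=1}^{\Nocck}f_{n\bm k}
  \Real\big(\bm\psi_{n\bm k}^*\odot
  \bm F_{\bm k}^{-1}\bm u_{n\bm k}(\bm v)\big).
\]
The weights $w_{\bm k}$ are positive, and each $\bm k$-point carries its own
copy of the orbital data of Section~\ref{sec:framework}, with positive gaps
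$g_{n\bm k}$. The prefactor given there is
\[
  C_{i,n\bm k}=\frac{\sqrt{|\Omega|}\,g_{n\bm k}}
  {2f_{n\bm k}w_{\bm k}\|\bm K\bm v_i\|\,
   \|\bm F_{\bm k}^{-1}\bm\Phi_{\bm k}\|_{2,\infty}\,
   \Nmp\sqrt{\Ng\Nocck}} .
\]
Theorem~\ref{thm:main} holds with this prefactor as well. Indeed, the vector
$\bm d$ in~\eqref{eq:super} splits as $\sum_{\bm k}\bm d_{\bm k}$, where
$\bm d_{\bm k}$ has the same form with occupations $w_{\bm k}f_{n\bm k}$. For
these occupations formula~\eqref{eq:C} gives $\Nmp C_{i,n\bm k}$, so the bound
in~\eqref{eq:theta} becomes $2\tau/(3\Nmp)$. By~\eqref{eq:rms} we get
$\|\bm d_{\bm k}\|\le2\tau/(3\Nmp)$, and summing over $\bm k$ gives
$\|\bm d\|\le2\tau/3$.

\end{document}
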